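# Equality-free Query Rewriting in OWL 2 QL: Tight Bounds for Fixed Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of positive existential (PE) rewritings of conjunctive queries over OWL 2 QL ontologies when the rewritings are *equality-free*, meaning that only answer variables may be equated. For a query and an ontology of total size $n$, we show that the least such size equals the monotone formula complexity of an associated Boolean problem, up to a factor $n^{O(\log\log n)}$. If the query and the ontology use a fixed signature and there are $j$ answer variables, then size $2^{O(j^2)}n^{O(1)}$ suffices. The exponential factor is optimal: for one fixed ontology, some queries of size polynomial in $j$ require equality-free rewritings of size $2^{\Omega(j^2)}$, and some tree-shaped ones require size $2^{\Omega(j)}$. We also show that, over a fixed signature of arity at most two, every existential sentence preserved under homomorphisms has an equality-free PE equivalent of polynomial size on finite data. The upper bounds rest on a simulation of nondeterminism by monotone formulas. Its circuit version shows that the minimum weight of a satisfying assignment of a monotone circuit is NP-hard to approximate within some polynomial factor.

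## I. Introduction

In ontology-based data access, a conjunctive query (CQ) $\mathbf q(\mathbf x)$ is posed to a data instance $\mathcal A$ together with an ontology $\mathcal T$, and one asks for the tuples $\mathbf a$ with $\mathcal T,\mathcal A\models\mathbf q(\mathbf a)$. In OWL 2 QL, the *ontology-mediated query* (OMQ) $(\mathcal T,\mathbf q)$ can be compiled into a *rewriting*, a formula that returns the same tuples on $\mathcal A$ alone [1]. A union of CQs always suffices, but it may be exponentially long. Positive existential (PE) rewritings, which nest $\wedge$, $\vee$ and $\exists$ freely, can be much shorter.

This paper asks how long PE-rewritings must be if they cannot test quantified variables for equality, especially when the ontology is fixed.

**Succinctness of Rewritings.** Kikot et al. proved exponential lower bounds for PE-rewritings [2], later also for ontologies of depth 2 [3]. Bienvenu, Kikot and Podolskii [4] classified tree-like queries and obtained a superpolynomial bound even for linear ones. These proofs evaluate the rewriting on data with a single constant, where it becomes a Boolean formula with one variable per predicate. They therefore need a signature that grows with the query.

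In applications, many queries are posed in the vocabulary of one ontology. The size of rewritings for a fixed ontology or signature is raised as an open problem in [5]. For some fixed ontology, rewritings cannot be *constructed* in polynomial time unless P = NP, but the queries showing this do have short first-order rewritings [6].

**The Role of Equality.** Given the axiom $A(x)\to\exists y\,P(x,y)$, the subquery $\exists y\,(P(z,y)\wedge P(z',y))$ acquires the alternative $A(z)\wedge z=z'$. The tree witness rewritings of [3], [4] are built from such alternatives. Their equalities can be substituted away after passing to disjunctive normal form, at exponential cost.

Equality also gives the polynomial *impure* rewritings [7], [2]. These assume two distinct constants $0$ and $1$ in the data, and guess a derivation with variables $w$ that are read through the tests $w=0$ and $w=1$. Without equality, it is not clear that a positive formula can guess anything, since any two tests may hold together. This leaves two questions:

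- Can a fixed ontology force long equality-free PE-rewritings?
- What determines their size for an individual OMQ?

**Contributions.** Figure 1 summarizes the answers. We associate with every OMQ $Q$ a Boolean problem about which kinds of atoms occur in the data. Its monotone formula complexity, $\mathrm{gen}(Q)$, is easily seen to be a lower bound on rewriting size. Our main theorem says that it is almost an upper bound.

| OMQs of size $n$ with $j$ answer variables | Lower bound | Upper bound | Theorems |
|---|---|---|---|
| every OMQ $Q$ | $\mathrm{gen}(Q)$ | $\mathrm{gen}(Q)\,n^{O(\log\log n)}$ | 8 |
| every Boolean tree-shaped $Q$ | $\Omega(\mathrm{prim}(Q))$ | $\mathrm{prim}(Q)\,n^{O(\log\log n)}$ | 10 |
| fixed signature, bounded $j$ | | $n^{O(1)}$ | 8 |
| fixed signature, worst case | $2^{\Omega(j^2)}$ | $2^{O(j^2)}n^{O(1)}$ | 8, 9 |
| the same, tree-shaped queries | $2^{\Omega(j)}$ | $2^{O(j^2)}n^{O(1)}$ | 8, 9 |

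*Figure 1. Size of equality-free PE-rewritings. Here $\mathrm{prim}(Q)$ is the monotone formula size of $Q$ on single-constant data. Both exponential lower bounds use one fixed ontology.*

The upper bounds begin with the observation that, if a query is false, the data omits a certain clique. This yields many tests, any one of which can be made true when the query holds, while only few can hold simultaneously when it fails. We then use error-correcting codes to turn this weak exclusion into reliable Boolean guesses. The same method gives a homomorphism preservation theorem with polynomial blow-up (Theorem 11) and an inapproximability result (Theorem 14).

**Related Techniques.** Hardness for promise problems with short lists of values was studied by Barto and Kozik [8], and for equality-free PE logic over fixed structures by Asimi, Barto and Butti [9]. We need lists of growing length, and guesses that can be compared with the data.

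Our construction borrows from probabilistically checkable proofs. It uses tensor codes and the bivariate decomposition of Reed–Solomon codes [10], [11], low-degree testing with lists [12], [13], and the selection of a list member by its value at one point [14]. A similar $\log\log$ loss occurs in [15]. None of these results is used as a black box. Our lower bound adapts the tree of truth assignments from [2], [6]. Monotone lower bounds have also been used to study the number of variables in PE formulas [16].

Three proofs are given in the appendix.

## II. Preliminaries

### A. Queries and Rewritings

A *signature* is a finite set of unary and binary predicates. A *data instance* is a nonempty finite set of facts, viewed as a structure whose domain consists of the constants occurring in it. A $j$-ary *query* $Q$ selects some pairs $(\mathcal A,\mathbf a)$, where $\mathbf a$ is a $j$-tuple of constants of $\mathcal A$. For these we write $\mathcal A\models Q(\mathbf a)$. Implication, equivalence and preservation under homomorphisms always refer to data instances over the signature at hand.

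We use the same fragment of OWL 2 QL as [4]. An *ontology* is a finite set of axioms
$$\tau(x)\to\tau'(x),\quad \tau(x)\wedge\tau'(x)\to\bot,\quad \varrho(x,y)\to\varrho'(x,y),\quad \varrho(x,y)\wedge\varrho'(x,y)\to\bot,$$
where $\varrho(x,y)$ is $P(x,y)$ or $P(y,x)$, and $\tau(x)$ is $A(x)$ or $\exists y\,\varrho(x,y)$. The OMQ $(\mathcal T,\mathbf q)$ has size $|\mathcal T|+|\mathbf q|$, and its signature consists of the predicates of both $\mathcal T$ and $\mathbf q$. For consistent data, its answers are those of $\mathbf q$ in the *canonical model* (the chase). Answering OMQs is in NP for combined complexity [1]. A CQ is *tree-shaped* if it has no atom $P(z,z)$ and its Gaifman graph is acyclic.

A PE-formula is built from atoms, equalities, $\top$ and $\bot$ using $\wedge$, $\vee$ and $\exists$. We call it *equality-free* if its equalities involve only the free variables $\mathbf x=(x_1,\dots,x_j)$. Equalities of that kind cannot be avoided in general. An equality-free sentence thus has no equality at all. The size of a Boolean formula is its number of leaves. Logarithms are binary, and expressions $\log\log x$ are read as at least 1.

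We use just one property of OMQs. Let $\eta$ range over the atoms on $\mathbf x,z_1,\dots,z_t$, where $t\ge2$, and the equalities on $\mathbf x$. A *description* of $Q$ is a CNF $\Psi$, in variables $w_\eta$ and auxiliary variables, such that
$$Q(\mathbf x)\ \equiv\ \bigvee_{w\models\Psi}\ \exists z_1\dots z_t\bigwedge_{\eta:\,w_\eta=1}\eta. \tag{1}$$
Its *size* is the sum of $|\Psi|$, $t$, $j$ and the number of predicates.

**Lemma 1.** *A description can be computed in polynomial time from an OMQ. The same holds for any existential formula, possibly with equality and negated atoms, that is preserved under homomorphisms.*

### B. Rewritings and Boolean Functions

The *primitive evaluation function* of an OMQ [4] has one variable per predicate. It gives the answer on the single-constant instance in which exactly the selected predicates hold. Let $\mathrm{prim}(Q)$ be its monotone formula size. Every PE-rewriting, with or without equality, has size $\Omega(\mathrm{prim}(Q))$ [4]. We need a finer measure.

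A *pattern* is one of the following, where $v,v'$ are new variables:

- an atom or equality on $\mathbf x$ (*rank 0*);
- $A(v)$, $P(v,v)$, $P(v,x_i)$ or $P(x_i,v)$ (*rank 1*);
- $P(v,v')$ (*rank 2*).

With $k$ predicates there are $m=O(k(j+1)^2)$ patterns. The *profile* of $(\mathcal A,\mathbf a)$ is the set of patterns that are satisfiable in $\mathcal A$ with $\mathbf x=\mathbf a$.

For a set $\Sigma$ of patterns, the *clique* $K^t_\Sigma(\mathbf x,y_1,\dots,y_t)$ is the conjunction of all formulas obtained from members of $\Sigma$ by substituting $y_i,y_l$ for $v,v'$, with $i\ne l$.

A *generic test* for $Q$ is a monotone Boolean formula $g$, with one variable per pattern, such that:

- **(T1)** if $\mathcal A\models Q(\mathbf a)$, then $g$ accepts the profile of $(\mathcal A,\mathbf a)$;
- **(T2)** if $g$ accepts $\Sigma$, then $\exists\mathbf y\,K^t_\Sigma$ implies $Q$ for some $t\ge2$.

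Let $\mathrm{gen}(Q)$ be the least size of a generic test for $Q$.

**Lemma 2.** *Suppose $Q$ has a description with $t$ quantified variables.*

1. *Every equality-free PE-formula for $Q$ has size at least $\mathrm{gen}(Q)$.*
2. *$\mathrm{gen}(Q)\le m2^m$.*
3. *Every generic test satisfies (T2) with this value of $t$.*

*Proof.* Write an equality-free formula for $Q$ in prenex form $\exists\mathbf z\,\psi$. Replace each atom of $\psi$ by its pattern, obtained by renaming its quantified variables to $v$, or to $v,v'$. The resulting formula satisfies (T1), because the pattern of a true atom is in the profile. It satisfies (T2), because setting $z_i=y_i$ turns every atom whose pattern lies in $\Sigma$ into a conjunct of the clique. This proves item 1. For item 2, apply this construction to (1) and remove repetitions.

For item 3, suppose that $\exists\mathbf y\,K^{t'}_\Sigma$ implies $Q$ and that $\mathcal A\models K^t_\Sigma(\mathbf a,\mathbf c)$. If all patterns in $\Sigma$ have rank 0, the two cliques coincide. Otherwise, add to $\mathcal A$ fresh constants $\mathbf d$ and the facts of $K^{t'}_\Sigma(\mathbf a,\mathbf d)$. The new instance satisfies a disjunct of (1), using at most $t$ fresh constants. Sending these to distinct positions of $\mathbf c$ preserves all atoms of the disjunct. Hence $\mathcal A\models Q(\mathbf a)$. ∎

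## III. Succinctness Results for Equality-free Rewriting

We first simulate Boolean guessing in a propositional setting, then implement the simulation in PE-formulas. After constructing the hard ontology, we collect the results.

### A. Guessing Schemes

Consider Boolean variables $Y_{s,u}$, where $s$ names a *block* and $u$ ranges over an alphabet $\Gamma$. An assignment is *$L$-bounded* if at most $L$ variables of each block are true.

An *$(N,L)$-guessing scheme* consists of nonempty sets $I,J$ and monotone formulas $B(\alpha,a,i,b)$ in these variables, for $\alpha\in I$, $a\in J$, $1\le i\le N$ and $b\in\{0,1\}$. We require:

- **(G1)** For every $w\in\{0,1\}^N$, some 1-bounded assignment satisfies $\bigwedge_\alpha\bigvee_a\bigwedge_i B(\alpha,a,i,w_i)$.
- **(G2)** For every $L$-bounded assignment there is an $\alpha$ such that, for all $a$ and $i$, at most one of $B(\alpha,a,i,0)$ and $B(\alpha,a,i,1)$ is true.

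The size of the scheme is $|\Gamma|$ plus the total size of its formulas.

Let $\Theta$ be a CNF in $w_1,\dots,w_N$, whose clauses may contain other atoms as well. Put
$$\Theta^*=\bigwedge_{\alpha\in I}\ \bigvee_{a\in J}\ \Theta\big[B(\alpha,a,i,1)/w_i,\ \ B(\alpha,a,i,0)/\neg w_i\big]. \tag{2}$$
Fix the values of the other atoms. If some $w$ satisfies $\Theta$, then by (G1) a 1-bounded assignment satisfies $\Theta^*$.

Conversely, suppose an $L$-bounded assignment satisfies $\Theta^*$. Take $\alpha$ from (G2) and an $a$ whose disjunct is true, and let $w_i$ be the value of $B(\alpha,a,i,1)$. Every literal whose replacement is true is then true under $w$. So $w$ satisfies $\Theta$.

**Theorem 3.** *There are $(N,L)$-guessing schemes of size $N^{O(1)}L^{O(\log\log L)}$, for $N,L\ge2$. They can be constructed in time polynomial in this bound.*

The construction uses codes. A *code* $C$ is a linear space of functions $\Omega\to F$, where $F$ is a finite field. It has *overlap* at most $\delta$ if every nonzero codeword has at most $\delta|\Omega|$ zeros. A point *separates* $G\subseteq C$ if the members of $G$ take distinct values there. If $|G|\le L$, a random point fails to separate $G$ with probability at most $L^2\delta$.

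A *certifier* for $C$ is a family of monotone formulas $\Phi(\omega,a;\omega',a')$ in block variables, for $\omega,\omega'\in\Omega$ and $a,a'\in F$, such that:

- **(C1)** For every $c\in C$, some 1-bounded assignment satisfies all formulas $\Phi(\omega,c(\omega);\omega',c(\omega'))$.
- **(C2)** Every $L$-bounded assignment has a *list* $G\subseteq C$ with $|G|\le L$ such that, whenever $\Phi(\omega,a;\omega',a')$ is true, some $c\in G$ has $c(\omega)=a$ and $c(\omega')=a'$.

Its size is that of its largest formula.

The code $C\otimes C$ consists of the functions on $\Omega^2$ whose rows and columns all lie in $C$. Its overlap is at most $2\delta$: a nonzero member has at most $\delta|\Omega|$ zero rows, and every other row has at most $\delta|\Omega|$ zeros.

Given a certifier for $C$, take copies $\mathrm{Row}_y$ and $\mathrm{Col}_x$ on disjoint sets of blocks, for all $x,y\in\Omega$. They are meant to describe $f(\cdot,y)$ and $f(x,\cdot)$. The following formula checks the four corners of a rectangle:
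$$\mathrm{Sq}_{\alpha\beta a}(x,y,e)=\bigvee_{b,c\in F}\Big(\mathrm{Row}_\beta(\alpha,a;x,b)\wedge\mathrm{Col}_\alpha(\beta,a;y,c)\wedge\mathrm{Row}_y(\alpha,c;x,e)\wedge\mathrm{Col}_x(\beta,b;y,e)\Big).$$
To certify that $f(x_1,y_1)=e_1$ and $f(x_2,y_2)=e_2$, we use
$$\bigwedge_{\alpha,\beta\in\Omega}\ \bigvee_{a\in F}\Big(\mathrm{Sq}_{\alpha\beta a}(x_1,y_1,e_1)\wedge\mathrm{Sq}_{\alpha\beta a}(x_2,y_2,e_2)\wedge\bigwedge_{x,y\in\Omega}\bigvee_{e\in F}\mathrm{Sq}_{\alpha\beta a}(x,y,e)\Big). \tag{3}$$

**Lemma 4.** *If $C$ has overlap at most $\delta<1/(12L^3)$ and a certifier of size $z$, then the formulas (3) form a certifier for $C\otimes C$ of size at most $12|\Omega|^4|F|^4z$.*

*Proof of Theorem 3.* Let $h$ be the least number of the form $2^{2^i}$ with $h\ge\max(L,\log N)$. Let $\mu$ be the least power of two with $h^\mu\ge N$. Then
$$h\le\max(L,\log N)^2,\qquad \mu\le2h,\qquad h^\mu\le hN^2.$$
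Take $|F|=32h^5$. Every code below has overlap at most $\mu h/|F|<1/(12L^3)$.

Let $\mathrm{RS}_d$ be the code of polynomials of degree less than $d$ on $\Omega=F$. A certifier for $\mathrm{RS}_2$ needs just one block, with alphabet $\Gamma=\mathrm{RS}_2$. Each formula is the disjunction of the variables of the codewords that take the two specified values.

The map sending $f$ to $x\mapsto f(x,x^d)$ takes $\mathrm{RS}_d\otimes\mathrm{RS}_d$ onto $\mathrm{RS}_{d^2}$. Hence a certifier for the former, restricted to the points $(x,x^d)$, is a certifier for the latter. After $\log\log h$ applications of Lemma 4, we have a certifier for $\mathrm{RS}_h$ of size $h^{O(\log\log h)}$.

Now apply Lemma 4 another $\log\mu$ times, without restricting the points. The domains used are $F,F^2,\dots,F^{\mu/2}$, so the size grows by a factor $|F|^{O(\mu)}=(hN)^{O(1)}$. We obtain a certifier $\Phi$ for the $\mu$-variate polynomials of degree less than $h$ in each variable.

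These polynomials take arbitrary values on a grid of $h^\mu\ge N$ points. Choose distinct grid points $\omega_1,\dots,\omega_N$ and set
$$I=F^\mu,\qquad J=F,\qquad B(\alpha,a,i,b)=\Phi(\alpha,a;\omega_i,b).$$
For (G1), apply (C1) to a codeword $c$ with $c(\omega_i)=w_i$, and take $a=c(\alpha)$. For (G2), take an $\alpha$ that separates the list from (C2). The total size is $N^{O(1)}h^{O(\log\log h)}$, which is within the stated bound. Every step is explicit. ∎

### B. From Generic Tests to Bounded Assignments

We next implement a block by equality-free formulas. An assignment with too many true variables will itself prove that the query holds.

**Lemma 5.** *Let $Q$ have a description with $t$ quantified variables and a generic test $g$. There is a number $L=(2m\log t)^{O(1)}$ with the following property. For every alphabet $\Gamma$ there are quantifier-free, equality-free PE-formulas $Y_u(\mathbf x,\mathbf y)$, for $u\in\Gamma$, of size $|g|\cdot(mt|\Gamma|)^{O(1)}$, such that:*

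1. *If $\mathcal A\models Q(\mathbf a)$, then every $Y_u(\mathbf a,\mathbf y)$ is satisfiable in $\mathcal A$.*
2. *If $\mathcal A\not\models Q(\mathbf a)$, then every value of $\mathbf y$ satisfies at most $L$ of the $Y_u(\mathbf a,\mathbf y)$.*

*Proof.* We divide the clique on $y_1,\dots,y_t$ into *pieces*, each belonging to one pattern.

- A pattern of rank 0 is its own piece.
- A pattern $\pi(v)$ of rank 1 has the piece $\bigwedge_i\pi(y_i)$.
- A pattern $P(v,v')$ has a piece for each binary position $c\le\lceil\log t\rceil$ and each bit $b$. It is the conjunction of all $P(y_i,y_l)$ such that, in position $c$, the number $i-1$ has bit $b$ and $l-1$ has bit $1-b$.

The pieces of the patterns in $\Sigma$ together make up $K^t_\Sigma$. Moreover, a piece is satisfiable whenever its pattern is in the profile, since copies of one fact suffice.

List the pieces as $\theta_1,\dots,\theta_p$, with patterns $\pi_1,\dots,\pi_p$, repeating some so that $p\le4m\lceil\log t\rceil$ is a power of two. Put $M=2p^2$ and $L=mM$.

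Let $H$ be a family of uniform, pairwise independent hash functions $\Gamma\to\{1,\dots,p\}$ of size $(p|\Gamma|)^{O(1)}$. Truncated affine maps over a field of characteristic 2 will do. We need the following property.

> $(*)$ If $\Gamma_1,\dots,\Gamma_p\subseteq\Gamma$ each have at least $M$ elements, then some $h\in H$ satisfies $e\in h(\Gamma_e)$ for all $e$.

Indeed, by Chebyshev's inequality a random $h$ fails for a given $e$ with probability at most $p/M=1/(2p)$.

Let $\mathbf y$ consist of a separate $t$-tuple $\mathbf y_h$ for each $h\in H$, and define
$$D_{u,\pi}=\bigwedge_{h\in H:\ \pi_{h(u)}=\pi}\theta_{h(u)}(\mathbf x,\mathbf y_h),\qquad\quad Y_u=g\big[D_{u,\pi}/\pi\big].$$

For item 1, choose each $\mathbf y_h$ to satisfy $\theta_{h(u)}$ whenever $\pi_{h(u)}$ is in the profile. Then $D_{u,\pi}$ holds for every $\pi$ in the profile, and $Y_u$ holds by (T1).

For item 2, suppose more than $L$ of the $Y_u$ are true. Call $\pi$ *frequent* if $D_{u,\pi}$ is true for at least $M$ values of $u$, and let $\Sigma$ be the set of frequent patterns. Fewer than $mM=L$ values of $u$ satisfy $D_{u,\pi}$ for an infrequent $\pi$. So some true $Y_u$ has $D_{u,\pi}$ true only for frequent $\pi$, and therefore $g$ accepts $\Sigma$.

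Apply $(*)$ with $\Gamma_e=\{u: D_{u,\pi_e}\text{ is true}\}$ if $\pi_e\in\Sigma$, and $\Gamma_e=\Gamma$ otherwise. For the resulting $h$, every $\theta_e(\mathbf a,\mathbf y_h)$ with $\pi_e\in\Sigma$ is a conjunct of some true $D_{u,\pi_e}$. Thus $K^t_\Sigma(\mathbf a,\mathbf y_h)$ holds, and $\mathcal A\models Q(\mathbf a)$ by Lemma 2(3). ∎

### C. Encoding Monotone Functions with One Ontology

The ontology $\mathcal T_0$ has the following axioms, for $c\in\{*,0,1\}$ and $b\in\{0,1\}$:
$$\begin{aligned}
&A_c(x)\to\exists y\,E_{cb}(x,y), &&\exists y\,E_{cb}(y,x)\to A_b(x),\\
&E_{cb}(x,y)\to U(y,x), &&E_{cb}(x,y)\to P_c(x,y)\quad\text{if } c\ne *,\\
&U(x,y)\to V(x,y)\quad\text{for } V\in\{P_0,P_1,R,T\}, &&B(x)\to\exists y\,E(x,y),\\
&E(x,y)\to T(x,y), &&E(x,y)\to S(y,x).
\end{aligned}$$

A constant satisfying $A_*$ becomes the root of an infinite binary tree whose other nodes carry bits. A node at depth $N$ thus represents a word $w\in\{0,1\}^N$. Apart from the auxiliary predicates $E_{cb}$, upward edges carry $U,P_0,P_1,R,T$, and downward edges from a node with bit $b$ carry only $P_b$. A constant $c$ satisfying $B$ gets one further child $cE$, with $T(c,cE)$ and $S(cE,c)$.

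Let $D\subseteq\{1,\dots,j\}^2$ mention every index, and let $f$ be a monotone function of variables $X_{il}$, $(i,l)\in D$. Let $\Psi$ be a CNF in $w_1,\dots,w_N$, with no variable occurring twice in a clause and with designated variables $w_{il}$. Assume that $f(X)=1$ iff $\Psi$ has a satisfying assignment whose designated variables equal $X$.

We build a CQ $\mathbf q_f(x_1,\dots,x_j)$ around a quantified variable $y$. It contains a $U$-path of length $N$ from $y$ to a variable labelled $A_*$. It also contains a *leg* for each clause $C$ of $\Psi$ and for each unit clause $C=\neg w_{il}$:
$$\lambda_N(y,z_{N-1}),\ \lambda_{N-1}(z_{N-1},z_{N-2}),\ \dots,\ \lambda_1(z_1,z_0),\ R(z_0,z'),\ T(z',z'').$$
All variables other than $y$ are fresh. Here $\lambda_i=P_b$ if setting $w_i=b$ satisfies $C$, and $\lambda_i=U$ if $w_i$ does not occur in $C$. Finally:

- to the leg of a clause of $\Psi$, we add $A_*(z'')$;
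- to the leg of $\neg w_{il}$, we add $S(z'',x_i)$, $S(z'',r)$ and $R(r,x_l)$, with $r$ fresh.

The query has size polynomial in $|\Psi|+N$. It is tree-shaped if $D$ is a matching.

For an input $X$, let $\mathcal A_X$ have constants $a,c_1,\dots,c_j$ and the facts
$$A_*(a),\ B(a),\ S(a,a),\ R(a,a),\qquad B(c_i),\ S(a,c_i),\ R(a,c_i),\ R(c_i,a)\quad(1\le i\le j),$$
together with $R(c_i,c_l)$ whenever $X_{il}=1$.

**Lemma 6.** *We have $\mathcal T_0,\mathcal A_X\models\mathbf q_f(\mathbf c)$ iff $f(X)=1$. Every equality-free PE-rewriting of $(\mathcal T_0,\mathbf q_f)$ is at least as large as a smallest monotone formula for $f$.*

*Proof.* The $U$-path forces $y$ to a node at depth $N$, representing some $w$. Consider the leg of a clause $C$.

The leg can always climb to $a$ in $N$ steps, follow $R$ to any constant $c$, and end with $z''=cE$. If $w$ falsifies $C$, there is no other possibility, because no downward edge on the way has the required label.

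If $w$ satisfies $C$ through $w_i$, the leg can instead go down at depth $i$. Its remaining $i+1$ steps then lead upwards and end with $z''=a$.

Hence the leg of a clause of $\Psi$ can be matched iff $w$ satisfies that clause. For the leg of $\neg w_{il}$, the choice $z''=a$ extends to a match with $r=a$. The choice $z''=cE$ forces $r=c=c_i$, and extends to a match iff $X_{il}=1$. So the query holds iff some $w\models\Psi$ has $w_{il}\le X_{il}$ for all $(i,l)\in D$. By monotonicity, this means $f(X)=1$.

Now replacing any argument of a fact of $\mathcal A_X$ by $a$ gives another fact of $\mathcal A_X$. An equality-free PE-formula therefore holds at $\mathbf c$ iff it holds with every quantified variable set to $a$. Under this substitution, each atom of a rewriting becomes a Boolean constant or a variable $X_{il}$. The result is a monotone formula for $f$. ∎

### D. Succinctness Results

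Our main theorem says that generic tests are essentially the only obstacle to short equality-free formulas.

**Theorem 7.** *Let $Q$ be a query with $m$ patterns and a description of size $n$. The least size of an equality-free PE-formula for $Q$ is at least $\mathrm{gen}(Q)$ and at most*
$$\mathrm{gen}(Q)\cdot n^{O(1)}\cdot m^{O(\log\log m)}.$$
*Given the description and any generic test $g$, such a formula can be constructed in time $|g|\cdot n^{O(1)}m^{O(\log\log m)}$.*

*Proof.* The lower bound is Lemma 2(1). For the upper bound, let $\Psi$ be the description and put
$$\Theta=\Psi\wedge\bigwedge_\eta(\neg w_\eta\vee\eta).$$
By (1), $Q$ holds iff $\Theta$ is true for some data elements $\mathbf z$ and some bits $w$. The number $N$ of bits is polynomial in $n$.

Take $L$ from Lemma 5 and an $(N,L)$-guessing scheme from Theorem 3, and form $\Theta^*$ as in (2). Replace each variable $Y_{s,u}$ by the formula $Y_u(\mathbf x,\mathbf y_s)$ of Lemma 5, with a fresh tuple $\mathbf y_s$ for each block $s$. Quantify $\mathbf z$ and all $\mathbf y_s$ existentially. The result $\varphi(\mathbf x)$ is an equality-free PE-formula.

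Suppose $\mathcal A\models Q(\mathbf a)$. For suitable $\mathbf z$, some 1-bounded assignment satisfies $\Theta^*$. By Lemma 5(1), the tuples $\mathbf y_s$ can be chosen so that the formulas replacing its true variables all hold. As $\Theta^*$ is monotone, $\varphi(\mathbf a)$ holds.

Suppose $\mathcal A\not\models Q(\mathbf a)$. By Lemma 5(2), every choice of the $\mathbf y_s$ induces an $L$-bounded assignment. If $\varphi(\mathbf a)$ held, some $\mathbf z$ and $w$ would satisfy $\Theta$, a contradiction.

The size and construction time are $|g|\cdot n^{O(1)}L^{O(\log\log L)}$, with $L=(2m\log n)^{O(1)}$. This gives the stated bound, since $(\log n)^{O(\log\log\log n)}\le n^{O(1)}$. ∎

Combining Theorem 7 with Lemmas 1 and 2(2), we obtain the upper bounds for OWL 2 QL.

**Theorem 8.** *Let $Q$ be an OMQ of size $n$ with $k$ predicates and $j$ answer variables. Its smallest equality-free PE-rewriting has size between $\mathrm{gen}(Q)$ and $\mathrm{gen}(Q)\,n^{O(\log\log n)}$. This size is also at most $2^{O(k(j+1)^2)}n^{O(1)}$. In particular, it is polynomial if the signature is fixed and $j=O(\sqrt{\log n})$.*

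There is no restriction on the depth of the ontology or the shape of the query. The theorem is consistent with [6], because finding a generic test may be hard. For fixed $k$ and $j$, the test amounts to a constant number of bits of advice, and the rest of the construction takes polynomial time.

For a fixed signature, the dependence on $j$ cannot be improved.

**Theorem 9.** *For infinitely many $j$, there is a CQ $\mathbf q$ in the signature of $\mathcal T_0$, with $j$ answer variables and of size $j^{O(1)}$, such that every equality-free PE-rewriting of $(\mathcal T_0,\mathbf q)$ has size $2^{\Omega(j^2)}$. The same holds for tree-shaped CQs with the bound $2^{\Omega(j)}$.*

*Proof.* Pitassi and Robere [17] give a family of monotone functions in NP whose members with $r$ variables require monotone formulas of size $2^{\Omega(r)}$. By the Cook–Levin theorem, each member has a CNF $\Psi$ of size $r^{O(1)}$ as required in Section III-C.

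For the first claim, apply Lemma 6 with $j=\lceil\sqrt r\,\rceil$ and $D=\{1,\dots,j\}^2$, adding dummy variables. For the second, take $j=2r$ and let $D$ be a perfect matching. ∎

For Boolean tree-shaped queries, the single-constant method of [2]–[4] is nearly complete.

**Theorem 10.** *Every OMQ $Q$ of size $n$ whose CQ is Boolean and tree-shaped has an equality-free PE-rewriting of size $\mathrm{prim}(Q)\,n^{O(\log\log n)}$. Hence allowing equality shortens its PE-rewritings by a factor of at most $n^{O(\log\log n)}$.*

Finally, Theorem 7 applies to formulas that do not come from ontologies.

**Theorem 11.** *The following hold on finite data instances.*

1. *Over a fixed signature of unary and binary predicates, every existential sentence preserved under homomorphisms is equivalent to an equality-free PE-sentence of polynomial size. This includes all PE-sentences with equality.*
2. *Equality can be eliminated in time $n^{O(\log\log n)}$ from PE-sentences of size $n$ with any number of predicates, all unary.*

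*Proof.* For item 1, use Lemma 1 and Theorem 7, noting that $m$ and $\mathrm{gen}(Q)$ are bounded by constants.

For item 2, it remains to compute a generic test. Drop the quantifiers, replace each equality by $\top$, and replace each atom $A(z)$ by the pattern $A(v)$. Condition (T1) is immediate. For (T2), send all variables to $y_1$. ∎

## IV. Complexity Results for Monotone Satisfiability

### A. Eliminating Equality Creates a Gap

Guessing schemes may seem a roundabout way of removing equalities. In fact, any method of removing them produces the same kind of gap.

**Proposition 12.** *Given a CNF $\Psi$ with nonempty clauses and $k\ge2$, one can construct a PE-sentence $\varphi$ of size $O(k|\Psi|)$, over unary predicates $A_1,\dots,A_k$, with the following property. Let $\exists\mathbf z\,\psi$ be any equality-free prenex PE equivalent of $\varphi$, and regard the atoms $A_1(z),\dots,A_k(z)$ of each variable $z$ as a block. If $\Psi$ is satisfiable, then $\psi$ has a 1-bounded satisfying assignment. Otherwise it has no $(k-1)$-bounded one.*

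*Proof.* Take
$$\varphi=\exists v_1\dots v_k\bigwedge_{i=1}^k\Big(A_i(v_i)\wedge\exists\mathbf u\ \Psi\big[(u_l=v_1)/w_l,\ (u_l=v_i)/\neg w_l\big]\Big).$$
If $\Psi$ is satisfiable, $\varphi$ holds in $\{A_1(c_1),\dots,A_k(c_k)\}$, which yields a 1-bounded assignment.

Otherwise, $\varphi$ is equivalent to $\exists v\bigwedge_iA_i(v)$. Suppose $\psi$ had a $(k-1)$-bounded satisfying assignment, and extend it to exactly $k-1$ true variables per block. It would then describe a data instance that satisfies $\varphi$ but has no element with all $k$ predicates. ∎

### B. Guessing with Circuits

If subformulas may be shared, the $\log\log$ in the exponent disappears.

**Theorem 13.** *There are $(N,L)$-guessing schemes whose functions $B(\alpha,a,i,b)$ are computed by a monotone circuit constructible in time $(NL)^{O(1)}$.*

*Proof.* Take a field $F$ of characteristic 2 with $2N^2L^2<|F|\le4N^2L^2$. Identify $\alpha\in F$ with the vector $(1,\alpha,\dots,\alpha^{N-1})$. Let $\Lambda$ consist of these vectors and the unit vectors $\mathbf e_1,\dots,\mathbf e_N$. For $\lambda\in\Lambda$ and $u\in\{0,1\}^i$, write $\lambda[u]=\sum_{l\le i}\lambda_lu_l$.

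There is a block $(i,\gamma)$ with alphabet $F$ for all $1\le i\le N$ and $\gamma\in F$. We define gates $Z_i(\alpha,a;\lambda,b)$ for $\alpha,a,b\in F$ and $\lambda\in\Lambda$. The gate $Z_0(\alpha,a;\lambda,b)$ is true iff $a=b=0$. For $i\ge1$, let
$$W_i^c(\alpha,a;\lambda,b)=Z_{i-1}(\alpha,\,a-c\alpha^{i-1};\ \lambda,\,b-c\lambda_i),$$
$$Z_i(\alpha,a;\lambda,b)=\bigvee_{c\in\{0,1\}}\Big(W_i^c(\alpha,a;\lambda,b)\wedge\bigwedge_{\gamma\in F}\bigvee_{e\in F}\big(Y_{(i,\gamma),e}\wedge W_i^c(\alpha,a;\gamma,e)\big)\Big).$$
Put $I=J=F$ and $B(\alpha,a,i,b)=Z_N(\alpha,a;\mathbf e_i,b)$.

For (G1), let $w_{\le i}$ be the prefix of $w$ of length $i$, and make exactly the variables $Y_{(i,\gamma),\gamma[w_{\le i}]}$ true. By induction on $i$, all gates $Z_i(\alpha,\alpha[w_{\le i}];\lambda,\lambda[w_{\le i}])$ are true.

We prove (G2) under a weaker assumption than $L$-boundedness. Call $\gamma$ *light* if each block $(i,\gamma)$ has at most $L$ true variables, and assume only that at least half of $F$ is light. Let
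$$G_i=\{u\in\{0,1\}^i:\ Y_{(i,\gamma),\gamma[u]}\text{ is true for all }\gamma\in F\},$$
and let $G_0$ contain just the empty word.

Two distinct words of equal length have the same value at fewer than $N$ points. So any $L+1$ such words are separated by all but fewer than $L^2N$ points, and in particular by a light point. Hence $|G_i|\le L$. Since $|F|>N^2L^2$, a single $\alpha$ separates all of $G_0,\dots,G_N$.

We claim that if $Z_i(\alpha,a;\lambda,b)$ is true, then some $u\in G_i$ has $\alpha[u]=a$ and $\lambda[u]=b$. This is clear for $i=0$. For $i\ge1$, fix $c$ whose disjunct is true. By induction, each true gate $W_i^c(\alpha,a;\cdot,\cdot)$ is witnessed by a word $v\in G_{i-1}$ with $\alpha[vc]=a$. As $\alpha$ separates $G_{i-1}$, it is always the same word. Thus $\lambda[vc]=b$, and $Y_{(i,\gamma),\gamma[vc]}$ is true for every $\gamma$. So $u=vc$ proves the claim.

Since $\alpha$ separates $G_N$, condition (G2) follows. ∎

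Consequently, if generic tests and the quantifier-free parts of rewritings are both given as monotone circuits, the two bounds of Theorem 7 differ only by a factor $n^{O(1)}$.

The construction also has a consequence outside query rewriting. The *weight* of an assignment is its number of true variables. Minimizing the weight of a satisfying assignment of a monotone formula or circuit was studied in connection with proof length [18], and is NP-hard to approximate within $2^{\log^{1-o(1)}s}$ on inputs of size $s$ [18], [19]. Umans [20] obtained polynomial factors for a more general problem, in which the circuit need not be syntactically monotone. He encoded witnesses so that a small set contains few of them. Marx [21] used hashing to prove parameterized inapproximability for monotone circuits. Both ideas appear in the proof of Theorem 13.

**Theorem 14.** *For some $\varepsilon>0$, it is NP-hard to approximate the minimum weight of a satisfying assignment of a monotone circuit of size $s$ within a factor $s^\varepsilon$.*

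*Proof.* Let $\Psi$ be a CNF of size $n$ with $N\le n$ variables. Put $L=2Nn$ and form $\Psi^*$ as in (2), using the scheme of Theorem 13. This is a monotone circuit of size $n^{O(1)}$.

If $\Psi$ is satisfiable, $\Psi^*$ has a satisfying assignment of weight $N|F|$. Conversely, take a satisfying assignment of weight at most $nN|F|=L|F|/2$. At least half of $F$ is light, so the conclusion of (G2) holds, and $\Psi$ is satisfiable. The gap is therefore at least $n$. ∎

## V. Conclusion

We have determined the size of equality-free PE-rewritings of every OWL 2 QL OMQ up to a factor $n^{O(\log\log n)}$. Over a fixed signature, the factor $2^{O(j^2)}$ in the number $j$ of answer variables is the only superpolynomial cost, and one fixed ontology makes it unavoidable.

These results have three limitations. Theorem 9 says nothing about rewritings that equate quantified variables. Our short rewritings use many quantified variables, and we make no claim that they can be evaluated efficiently. Finally, we do not know whether the factor $m^{O(\log\log m)}$ in Theorem 7 can be made polynomial. By Proposition 12, achieving this by an efficient construction would give a polynomial gap for bounded assignments to monotone *formulas*, which we have obtained only for circuits.

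## Appendix

### Proofs for Section II

**Proof of Lemma 1.** In both cases $Q$ is preserved under homomorphisms. Deciding $\mathcal A\models Q(\mathbf a)$ is in NP, with the OMQ or formula as part of the input. We show that every positive pair has a positive subinstance with at most $t$ constants, where $t$ is linear in the input.

For an OMQ, each atom of the chase is derived from a single fact, and an inconsistency from at most two. So $|\mathbf q|+2$ facts suffice, together with one fact for each answer constant.

For an existential formula, take $\mathbf a$ and the witnesses of the quantifiers. For each of these elements, add the constants of one fact containing it. The induced subinstance satisfies the formula.

The *diagram* of a pair $(\mathcal B,\mathbf b)$ is the conjunction of its facts and of the equalities $x_i=x_l$ with $b_i=b_l$. In the facts, a constant of $\mathbf b$ is written as the first corresponding $x_i$, and the other constants as distinct variables $z_i$.

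By preservation under homomorphisms, $Q$ is equivalent to the disjunction of the existentially quantified diagrams of positive pairs with at most $t$ constants. The characteristic vectors of these diagrams can be recognized in NP. The Cook–Levin construction gives $\Psi$. ∎

### Proofs for Section III

**Proof of Lemma 4.** The formula $\mathrm{Sq}$ has size at most $4|F|^2z$, and (3) contains at most $3|\Omega|^4|F|^2$ copies of it. This gives the size bound.

For (C1), given $f\in C\otimes C$, use the 1-bounded assignments of its rows and columns. Then choose $a=f(\alpha,\beta)$, $b=f(x,\beta)$, $c=f(\alpha,y)$ and $e=f(x,y)$.

For (C2), fix an $L$-bounded assignment. Let $\mathcal R_y$ and $\mathcal C_x$ be the lists of $\mathrm{Row}_y$ and $\mathrm{Col}_x$. Put $\varepsilon=1/(4L)$ and
$$G=\{f\in C\otimes C:\ f(\cdot,y)\in\mathcal R_y\text{ for at least }(1-\varepsilon)|\Omega|\text{ values of }y\}.$$

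*Step 1: $|G|\le L$.* Suppose $G$ has $L+1$ distinct members. Any two of them have equal rows for at most $\delta|\Omega|$ values of $y$. Since
$$(L+1)\varepsilon+\binom{L+1}{2}\delta<1,$$
there is a $y$ at which all $L+1$ rows are distinct and lie in $\mathcal R_y$. This contradicts $|\mathcal R_y|\le L$.

*Step 2: choosing a corner.* Suppose (3) is true. Define
$$V_\alpha=\{y:\alpha\text{ separates }\mathcal R_y\},\qquad U_\beta=\{x:\beta\text{ separates }\mathcal C_x\}.$$
For random $\alpha$, a given $y$ lies outside $V_\alpha$ with probability at most $L^2\delta$. By Markov's inequality, $|V_\alpha|<(1-\varepsilon)|\Omega|$ with probability at most $4L^3\delta$. The same bounds hold for $U_\beta$.

As $4L^2\delta+8L^3\delta<1$, we can fix $\alpha$ and $\beta$ with
$$\beta,y_1,y_2\in V_\alpha,\qquad\alpha\in U_\beta,\qquad |V_\alpha|,\,|U_\beta|\ge(1-\varepsilon)|\Omega|.$$
Fix also an $a$ whose disjunct in (3) is true for this pair.

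*Step 3: selecting rows and columns.* There is exactly one $\rho\in\mathcal R_\beta$ with $\rho(\alpha)=a$, and exactly one $\kappa\in\mathcal C_\alpha$ with $\kappa(\beta)=a$. Existence follows from (C2), and uniqueness from $\beta\in V_\alpha$ and $\alpha\in U_\beta$. Hence every true disjunct of a formula $\mathrm{Sq}_{\alpha\beta a}(x,y,e)$ has $b=\rho(x)$ and $c=\kappa(y)$.

For every $(x,y)$, some $\mathrm{Sq}_{\alpha\beta a}(x,y,e)$ is true. So for $y\in V_\alpha$ there is exactly one $r_y\in\mathcal R_y$ with $r_y(\alpha)=\kappa(y)$. Likewise, for $x\in U_\beta$ there is exactly one $c_x\in\mathcal C_x$ with $c_x(\beta)=\rho(x)$.

Whenever $\mathrm{Sq}_{\alpha\beta a}(x,y,e)$ is true, we have $e=r_y(x)$ if $y\in V_\alpha$, and $e=c_x(y)$ if $x\in U_\beta$. Therefore
$$r_y(x)=c_x(y)\ \text{ on }U_\beta\times V_\alpha,\qquad r_{y_1}(x_1)=e_1,\qquad r_{y_2}(x_2)=e_2.$$

*Step 4: gluing.* Both $U_\beta$ and $V_\alpha$ have more than $\delta|\Omega|$ points, so a codeword is determined by its values on either set. Choose $Z\subseteq V_\alpha$ such that restriction to $Z$ is a bijection $C\to F^Z$. For $i\in Z$, let $g_i\in C$ be 1 at $i$ and 0 elsewhere on $Z$. Put
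$$f(x,y)=\sum_{i\in Z}r_i(x)\,g_i(y).$$
Then $f\in C\otimes C$. For $x\in U_\beta$ we get $f(x,\cdot)=\sum_i c_x(i)\,g_i=c_x$. For $y\in V_\alpha$, the codewords $f(\cdot,y)$ and $r_y$ thus agree on $U_\beta$, and so they are equal. Hence $f\in G$, with $f(x_1,y_1)=e_1$ and $f(x_2,y_2)=e_2$. ∎

**Proof of Theorem 10.** By Theorem 8, it suffices to show $\mathrm{gen}(Q)\le\mathrm{prim}(Q)$. Take a monotone formula for the primitive evaluation function. Replace the variable of each unary $A$ by the pattern $A(v)$, and that of each binary $P$ by $P(v,v')$. We claim that the result is a generic test.

Condition (T1) holds because every data instance maps homomorphically onto the single-constant instance with the same nonempty predicates.

For (T2), suppose the formula accepts $\Sigma$. Let $\sigma$ be the set of predicates whose pattern $A(v)$ or $P(v,v')$ is in $\Sigma$. Then $Q$ holds on the single-constant instance $\mathcal A_1$ for $\sigma$. The clique $K^2_\Sigma$ contains the instance $\mathcal A_2$ with the facts $A(y_1)$, $A(y_2)$, $P(y_1,y_2)$ and $P(y_2,y_1)$, for all predicates in $\sigma$. It remains to show that $Q$ holds on $\mathcal A_2$.

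Chase both instances with the axioms not containing $\bot$. Each of $y_1,y_2$ receives a copy of the tree attached to the constant of $\mathcal A_1$. Identifying the two copies maps the chase of $\mathcal A_2$ onto that of $\mathcal A_1$. Under this map, every edge or loop at the image of an element lifts to a single edge at that element, with all its predicates.

A match of a tree-shaped CQ can therefore be lifted edge by edge. This applies to the CQ of $Q$, and also to the CQs expressing violations of the axioms with $\bot$. Hence $Q$ holds on $\mathcal A_2$.

The second claim of the theorem follows from the lower bound $\Omega(\mathrm{prim}(Q))$ of [4]. ∎
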